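# Tracking Local Solutions of the Minimum Sum-of-Squares Clustering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ pairwise distinct data points move continuously in $\mathbb R^n$. We ask how far $k$ centroids must travel in order to form, at every moment, a local solution of the minimum sum-of-squares clustering problem with $k$ nonempty clusters. We prove that $O(k^4\sqrt m)$ times the Euclidean length of the data path suffices, provided the initial solution is suitably chosen. Any other initial solution adds a term independent of the path. The rule needs no knowledge of the future, and the factor depends neither on the dimension nor on how close the points come to each other. For fixed $k$, we find the exact order of the best factor when the data path is measured in the $\ell_p$ norm. It is $m^{1-1/p}$ for $k=2$, and $m^{\max\{1/2,\,1-1/p\}}$ for $k\ge3$ and $n\ge2$. Finally, on certain paths with $m,n=O(k)$ and from certain initial solutions, the warm-started $k$-means algorithm needs a factor exponential in $k$.

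**Keywords:** Clustering problem · local solution · Aubin property · path following · total variation · $k$-means algorithm

## 1 Introduction

The minimum sum-of-squares clustering (MSSC) problem asks for $k$ centroids that minimize the sum of the squared distances from the data points to their nearest centroids. In practice one settles for a local solution. When the data change, one usually restarts the $k$-means algorithm from the old solution and hopes that the centroids move little.

Cuong, Yao and Yen [4] gave this hope a precise local form. They characterized the nontrivial local solutions and proved that, for pairwise distinct data points, the local solution map has the Aubin property at each of them. The stability of generalized multi-source Weber problems is studied in [8], and variants of the $k$-means algorithm that always stop at a local solution are given in [11].

The Aubin property holds in a neighborhood of unspecified size, in which no point changes its cluster. Beyond that neighborhood the solution may disappear, and one has to jump to another. Jumps are a classical subject of parametric optimization [7]. To our knowledge, their total size has not been estimated for the MSSC problem. Work on mobile and consistent clustering [3, 5, 6, 10] concerns approximately optimal solutions, and it bounds velocities or counts changes of centers and labels. For $k\ge3$, such solutions admit no bound on the distance travelled in terms of the motion of the data (Example 1).

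Our first aim is to show that local solutions do admit such a bound. Along any path of pairwise distinct data, they can be followed with total variation $O(k^4\sqrt m)$ times the Euclidean length of the path, plus a term that a suitable start removes. This gives a global counterpart of the Aubin property: every set of distinct data points has a local solution satisfying one Lipschitz estimate against all other such sets. The main difficulty is that clusters of very different scales interact. Work done by the data on a large scale can be spent on a long journey of the centroids on a small scale.

Our second aim is to determine the exact dependence on $m$. In the sum norm, two centroids can be kept locally optimal while moving at most a constant times as far as the data. For three or more centroids in the plane, a factor of order $\sqrt m$ is unavoidable, even if only one data point moves. We do not claim that our dependence on $k$ is optimal.

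Our third aim is to show that warm starting the $k$-means algorithm does not achieve any polynomial factor. Vattani [16] proved that the algorithm may need exponentially many iterations, but almost all of those iterations take place on exponentially small scales. In our construction, the distance covered by the successive outputs is itself exponential.

Four sections follow. Section 2 formulates the tracking problem. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 treats the $k$-means algorithm.

## 2 Basic Properties of the Tracking Problem

Let $2\le k\le m$, $I=\{1,\dots,m\}$ and $J=\{1,\dots,k\}$. Write $|\cdot|$ for the Euclidean norm of $\mathbb R^n$. For data $a=(a^1,\dots,a^m)$, the MSSC problem is
$$\min\Big\{f(x)=\frac1m\sum_{i\in I}\min_{j\in J}|a^i-x^j|^2\ \Big|\ x=(x^1,\dots,x^k)\in\mathbb R^{n\times k}\Big\}.\tag{1}$$
As in [4], centroid systems carry the sum norm $\|x\|=\sum_j|x^j|$. For data we use $\|a\|_p=(\sum_i|a^i|^p)^{1/p}$, where $1\le p\le\infty$. Let $\mathcal D$ be the set of data with pairwise distinct points.

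**Definition 1.** A *clustering* $P=(P_1,\dots,P_k)$ is an ordered partition of $I$ into nonempty sets. Its centroid system $x(P,a)$ consists of the barycenters $x^j$ of the clusters, and its *cost* is $E=\sum_j\sum_{i\in P_j}|a^i-x^j|^2$. A *violation* is a triple $(i,j,l)$ with $i\in P_j$, $l\ne j$ and $|a^i-x^l|\le|a^i-x^j|$. A clustering without violations is *stable*. Put
$$G(a)=\{x(P,a)\mid P\text{ is stable for }a\}.$$

By [4, Theorems 3 and 4], $G(a)$ is exactly the set of local solutions of (1) whose centroids are pairwise distinct and each nearest to some data point. For $a\in\mathcal D$ it contains the global solutions, so it is nonempty. Empty clusters must be excluded here, since otherwise one could keep one centroid at the barycenter and park the others far away.

For a fixed clustering, clearly
$$\|x(P,a)-x(P,b)\|\le\min\{\|a-b\|_1,\ \sqrt k\,\|a-b\|_2\}.\tag{2}$$

**Definition 2.** A *path* is a continuous map $t\mapsto a(t)\in\mathcal D$ on an interval $[0,t_1]$ whose length $\operatorname{len}_p$ in the norm $\|\cdot\|_p$ is finite. A *tracking rule* selects $x(t)\in G(a(t))$ using only the path up to time $t$. We write $\operatorname{Var}$ for the total variation of $x(\cdot)$, jumps included. A rule is *lazy* if it keeps its clustering as long as that clustering is stable.

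The *tracking constant* $\Lambda_p(m,n,k)$ is the infimum of the numbers $\Lambda$ such that, for every $a\in\mathcal D$, some rule satisfies $\operatorname{Var}\le\Lambda\operatorname{len}_p$ on all paths starting at $a$.

The next statement follows from Hartigan's classical formula (see [15]).

**Proposition 1.** *Let $(i,j,l)$ be a violation and $d=|a^i-x^j|$. Then $|x^j-x^l|\le2d$. If $d>0$, put*
$$\mu=\frac d{|P_j|-1}+\frac d{|P_l|+1}.$$
*Transferring $i$ from $P_j$ to $P_l$ moves the centroid system by at most $\mu$ and lowers the cost by at least $d\mu$.*

*Proof.* The first claim is the triangle inequality. If $d>0$, then $|P_j|\ge2$. With $d'=|a^i-x^l|\le d$, the two centroids move by $d/(|P_j|-1)$ and $d'/(|P_l|+1)$. The cost drops by
$$\frac{|P_j|}{|P_j|-1}\,d^2-\frac{|P_l|}{|P_l|+1}\,d'^2\ \ge\ d\mu.\qquad\square$$

**Proposition 2.** *Let $p\in\{1,2\}$, $\Lambda\ge\sqrt k$ and $a\in\mathcal D$. Suppose that a lazy rule satisfies $\operatorname{Var}\le\Lambda\operatorname{len}_p+c$ on all paths starting at $a$. Then some rule satisfies $\operatorname{Var}\le3\Lambda\operatorname{len}_p$ on all these paths.*

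*Proof.* Choose $r>0$ such that every clustering stable for $a$ remains stable within distance $r$ of $a$. Let $c^*\le c$ be the supremum of $\operatorname{Var}-\Lambda\operatorname{len}_p$ over the closed paths at $a$. Fix a closed path on which this quantity is at least $c^*-\Lambda r$. The new rule simulates the old one on this closed path and then continues along the actual path.

Let the actual path have length $\ell$. If $\ell<r$, there is no jump, and (2) applies. Otherwise, append the reversed path. The definition of $c^*$ gives $(c^*-\Lambda r)+\operatorname{Var}-2\Lambda\ell\le c^*$, so $\operatorname{Var}\le3\Lambda\ell$. $\square$

**Example 1** (Global and approximate solutions cannot be tracked). Fix $\alpha\ge1$ and $\varepsilon>0$ with $\alpha\varepsilon^2<1$. Take $k=3$ and the points $0,\ u,\ R,\ R+w$ on the line, with $R$ large. Let $(u,w)$ oscillate between $(1,\varepsilon)$ and $(\varepsilon,1)$.

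At either end, a centroid system within a factor $\alpha$ of the optimum has $mf(x)<1/2$. It therefore has two centroids near the wide pair and one near the narrow pair. Each swing moves the data by less than $2$ and some centroid by at least $R-3$, and $R$ is arbitrary.

## 3 Tracking of the Local Solutions

We pay for the jumps with a potential that is Lipschitz in the data, in the spirit of the energy estimates for rate-independent systems [12]. The cost itself does not serve this purpose. We subtract the part of it that no $k+1$ centroids can remove, take a square root, and do this separately for groups of interacting clusters.

Fix a clustering. A *group* is a nonempty set $Q\subset J$. Put $S=\bigcup_{j\in Q}P_j$ and let $E(Q)$ be the total cost of these clusters. We use the following quantities.

- $V(S)$ is the least cost of a partition of $S$ into at most $k+1$ parts, and $s(Q)=\sqrt{E(Q)-V(S)}$.
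- The *gain* of a nonempty set $T\subset P_j$ with barycenter $\bar a_T$ is $|T|\,|\bar a_T-x^j|^2$. The largest gain over all $j\in Q$ and $T\subset P_j$ is $\gamma(Q)$.
- $r(Q)$ is the least $r$ such that joining the points of $S$ at distance at most $r$ gives a connected graph.

A *grouping* is a partition of $J$ into groups. Its potential is
$$\Psi=\sum_Q\psi(Q),\qquad \psi(Q)=\max\Big\{s(Q),\ \frac{s(Q)}2+\frac{r(Q)}4\Big\}.$$
Taking $|T|=1$ shows that every point of $S$ lies within $\sqrt{\gamma(Q)}$ of its centroid. Hence
$$\operatorname{diam}S\le k\big(r(Q)+2\sqrt{\gamma(Q)}\big).\tag{3}$$

**Proposition 3.**

(a) *One has $\gamma(Q)\le s(Q)^2\le|Q|(k+1)\gamma(Q)$. If $|Q|=1$, then $\psi(Q)=s(Q)$.*

(b) *For a fixed clustering and grouping, $\Psi$ is Lipschitz in $a$ with constant $3k$ in the norm $\|\cdot\|_2$.*

(c) *If $(i,j,l)$ is a violation, uniting the groups of $j$ and $l$ does not increase $\Psi$.*

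*Proof.* (a) Splitting off a set $T$ gives at most $k+1$ parts and lowers the cost by at least the gain of $T$. So $\gamma\le s^2$.

Let $P^*$ attain $V(S)$, and let $Z$ be the common refinement of $P^*$ and the clusters of $Q$. It has at most $|Q|(k+1)$ parts, and $E(Q)-E_Z$ is the sum of their gains. Since $E_Z\le V(S)$,
$$s^2\le E(Q)-E_Z\le|Q|(k+1)\gamma.\tag{4}$$
For $|Q|=1$ one has $r\le2\sqrt\gamma\le2s$, so $\psi=s$.

(b) Let $\Pi$, $\Pi^*$ and $\Pi_Z$ be the orthogonal projections that replace each point of $S$ by the barycenter of its part in the three partitions. The function $s^2$ is the maximum of finitely many quadratic functions $E(Q)-E_{P^*}$, whose gradients are $2(\Pi^*a-\Pi a)$. For a maximizing $P^*$,
$$\|\Pi a-\Pi_Za\|_2^2=E(Q)-E_Z,\qquad\|\Pi^*a-\Pi_Za\|_2^2=V(S)-E_Z\le E(Q)-E_Z.$$
By (4) and $\gamma\le s^2$, the gradient has norm at most $4\sqrt{|Q|(k+1)}\,s$. Differentiate $\sqrt{s^2+\varepsilon}$ along a segment and let $\varepsilon\to0$. This shows that $s$ is Lipschitz with constant $2\sqrt{|Q|(k+1)}$.

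The same holds for $\psi(Q)$, because $r(Q)$ is Lipschitz with constant $\sqrt2$. Different groups involve disjoint sets of points. The Cauchy–Schwarz inequality therefore gives the constant $2\sqrt{k(k+1)}\le3k$ for $\Psi$.

(c) Let the groups $Q\ni j$ and $Q'\ni l$ be different, with quantities $S,s,r$ and $S',s',r'$. Restricting a partition shows that $V(S\cup S')\ge V(S)+V(S')$. Thus $s(Q\cup Q')\le s+s'$.

The point $a^i$ lies within $\sqrt{\gamma(Q)}+\sqrt{\gamma(Q')}\le s+s'$ of the points of $P_l$. So $r(Q\cup Q')\le\max\{r,r',s+s'\}$. Whichever term is the largest, $\psi(Q\cup Q')\le\psi(Q)+\psi(Q')$. $\square$

The algorithm combines transfers with a merge-and-split move of the kind used in [1, 9]. It calls a *splitting routine* which, given $Q$, returns a set of gain at least $\gamma(Q)/\kappa$. Here $\kappa\ge1$ is fixed, and exhaustive search gives $\kappa=1$.

---

**The Tracking Algorithm**

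**Input:** A path $a(t)$ and a clustering stable for $a(0)$.

**Output:** Centroid systems $x(t)\in G(a(t))$.

*Step 0.* Let all groups be singletons.

*Step 1.* While the clustering is stable, let time run and output its centroid system. When it is not stable, stop the clock and choose a violation $(i,j,l)$. Put $d=|a^i-x^j|$.

*Step 2.* Unite the groups of $j$ and $l$ into a group $Q$. Call the splitting routine to get a set $T$ of gain $g$.

*Step 3.* If $r(Q)>5k^{3/2}\sqrt{\kappa g}$, replace $Q$ by the group $\{j,l\}$ and singletons. In that case put $Q=\{j,l\}$ and recompute $T$ and $g$.

*Step 4.* If $d^2\ge g/(8m)$, *transfer* $i$ to $P_l$. Otherwise *relocate*: remove $T$ from its cluster, unite what remains of $P_j$ and $P_l$ as cluster $j$, and make $T$ cluster $l$. Go to Step 1.

---

**Theorem 1** (Tracking with any number of clusters). *On every path, from any stable initial clustering of cost $E_0$, the algorithm makes finitely many moves and satisfies*
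$$\operatorname{Var}\le4kM\big(\operatorname{len}_2+\sqrt{E_0}\big),\qquad M=\max\{15k\sqrt{\kappa m},\ 180\,\kappa k^{7/2}\}.$$
*For $\kappa=1$ one has $4kM\le720\,k^4\sqrt m$.*

*Proof.* Let $\delta>0$ be the least distance between two data points along the path. The clusters $P_j$ and $P_l$ of a violation are not both singletons. Hence $g\ge\delta^2/(4\kappa)$. In particular, $T$ is a proper subset of its cluster, and $d>0$ in a transfer. So all clusters stay nonempty.

CLAIM 1. *Steps 2 and 3 do not increase $\Psi$, and afterwards $r(Q)\le5k^{3/2}\sqrt{\kappa g}$.*

Step 2 is covered by Proposition 3(c). If the test in Step 3 succeeds, then by Proposition 3(a),
$$\sum_{h\in Q}\psi(\{h\})\le k\sqrt{(k+1)\gamma(Q)}\le\tfrac54k^{3/2}\sqrt{\kappa g}<\frac{r(Q)}4\le\psi(Q).$$
Uniting $\{j\}$ and $\{l\}$ again does not increase $\Psi$. The new group satisfies $r(Q)\le2\sqrt{\gamma(Q)}\le2\sqrt{\kappa g}$ with the new $g$.

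CLAIM 2. *If Step 4 lowers $\Psi$ by $\Delta\Psi$, then it moves the centroid system by at most $M\Delta\Psi$. Moreover, $\Delta\Psi$ is bounded below by a positive number depending only on $\delta,m,k,\kappa$.*

Step 4 leaves $S$, $V(S)$, $r(Q)$ and the other groups unchanged. Suppose it lowers the cost by $\Delta E\ge0$. Then $s$ drops by at least $\Delta E/(2s)$, and $\psi$ by at least half of that. Since $s\le\frac54k\sqrt{\kappa g}$,
$$\Delta\Psi\ge\frac{\Delta E}{5k\sqrt{\kappa g}}.\tag{5}$$

For a transfer, Proposition 1 and (5) bound the movement by
$$\Delta E/d\le\Delta E\sqrt{8m/g}\le15k\sqrt{\kappa m}\,\Delta\Psi.$$
Also $\Delta E\ge d^2/m\ge g/(8m^2)$.

For a relocation, serving $T$ from its own barycenter saves $g$. One of $P_j,P_l$ does not contain $T$, and serving it from the old centroid of the other costs at most $m(2d)^2<g/2$. Recomputing the barycenters only lowers the cost. So $\Delta E\ge g/2$, and $\Delta\Psi\ge\sqrt g/(10k\sqrt\kappa)$. At most three centroids move, all inside the convex hull of $S$. By (3) and Claim 1, the movement is at most
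$$3k(5k^{3/2}+2)\sqrt{\kappa g}\le18k^{5/2}\sqrt{\kappa g}\le180\,\kappa k^{7/2}\Delta\Psi.$$
In both cases the lower bound on $\Delta\Psi$ follows from (5) and $g\ge\delta^2/(4\kappa)$.

Initially $\Psi\le\sqrt{kE_0}$. The motion of the data raises $\Psi$ by at most $3k\operatorname{len}_2$ in total, and $\Psi\ge0$. By Claim 2 the number of moves is finite. Together with (2), we get
$$\operatorname{Var}\le\sqrt k\operatorname{len}_2+M\big(\sqrt{kE_0}+3k\operatorname{len}_2\big).$$
This proves the estimate. The last assertion uses $k\le m$. $\square$

**Remark 1.** Splitting along a principal direction, as in [2], gives $\kappa=2(1+\ln m)$. Let $\lambda$ be the largest eigenvalue of the scatter matrix of a cluster. By the Cauchy–Schwarz inequality, every gain in this cluster is at most $\lambda$. Orient the unit eigenvector so that the positive centered projections $z_1\ge z_2\ge\cdots$ satisfy $\sum z_t^2\ge\lambda/2$. The first $t$ points have gain at least $tz_t^2$, and $\max_t tz_t^2\ge\lambda/(2+2\ln m)$. Thus, at the price of a logarithmic factor, each move needs only eigenvectors, sorting and a minimum spanning tree.

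**Theorem 2** (Tracking with two clusters). *Let $k=2$. From any stable initial clustering, some lazy rule satisfies*
$$\operatorname{Var}\le1100\operatorname{len}_1+2\operatorname{diam}a(0).$$

*Proof.* Call $\nu=\min\{|P_1|,|P_2|\}$ the *size* of a clustering. Put $D=|x^1-x^2|$ and $\beta=D\sqrt{|P_1||P_2|/m}\le D\sqrt\nu$. The sum $E+\beta^2$ does not depend on the clustering.

Keep the initial clustering while it is stable, and then work in phases. A phase starts with a clustering that maximizes $\beta$, and such a clustering is stable by Proposition 1. Let $N$ and $D_0$ be its values of $\nu$ and $D$. Whenever there is a violation, make the transfer if $D>D_0/2$ and $N/2<\nu<2N$. Otherwise start a new phase.

Let $\ell$ be the length of the path during a phase. All clusterings in the phase have size in $[N/3,2N]$. For each of them, $\beta$ is Lipschitz in $\|\cdot\|_1$ with constant $2/\sqrt N$, and at the start of the phase it was at most the maximal value $\beta_0$. So the current value of $\beta$ never exceeds $\beta_0+2\ell/\sqrt N$, and the transfers raise it by at most $4\ell/\sqrt N$ in total.

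A transfer that changes $\beta$ into $\beta'$ satisfies $\beta'^2-\beta^2\ge d\mu$. Since $D\le2d$ and $\mu\le3d/2$, we have $\beta+\beta'\le\sqrt{2N}(2D+\mu)\le8d\sqrt N$. Hence $\mu\le8\sqrt N(\beta'-\beta)$, and $\sum\mu\le32\ell$. By (2), the variation inside the phase is at most $33\ell$, and $|D-D_0|\le33\ell$.

Every transfer has $\mu\ge d/(\nu+1)\ge D_0/(8N)$. A completed phase either reaches $D\le D_0/2$ or contains at least $N/2$ transfers. In both cases $D_0\le512\ell$. Comparison with the clusterings that split off one point gives $D_0\ge\delta/(2\sqrt m)$, with $\delta$ as before. So there are finitely many phases and transfers.

The barycenter of the data lies between the two centroids. A jump between two clusterings therefore has norm at most the sum of their values of $D$. Thus a completed phase, with its shares of the jumps into and out of it, contributes at most $(33+512+545)\ell$. Two shares remain, namely the exit from the initial clustering and the entry into the last phase. Each is at most $\operatorname{diam}a(0)+\operatorname{len}_1$. $\square$

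**Corollary 1** (A global Lipschitz estimate). *One has $\Lambda_2(m,n,k)\le2160\,k^4\sqrt m$ and $\Lambda_1(m,n,2)\le3300$. Moreover, every $a\in\mathcal D$ has a local solution $x\in G(a)$ such that*
$$\operatorname{dist}(x,G(b))\le2160\,k^4\sqrt m\,\|a-b\|_2\qquad\text{for all }b\in\mathcal D.$$

*Proof.* Apply Proposition 2 to Theorems 1 and 2. Let $x$ be the initial value of the rule obtained from Theorem 1. If $n\ge2$, the complement of $\mathcal D$ is a finite union of subspaces of codimension at least two. So $a$ and $b$ are joined by paths of length arbitrarily close to $\|a-b\|_2$. If $n=1$, renumber $b$ to have the same order as $a$. This preserves $G(b)$, does not increase $\|a-b\|_2$, and puts the segment $[a,b]$ in $\mathcal D$. $\square$

## 4 Sharpness of the Estimates

**Theorem 3** (Close data with distant solution sets). *There is an absolute constant $C$ such that, whenever $m-k\ge C$, the following data $a,b$ exist. In both cases $[a,b]\subset\mathcal D$, and $\|x-y\|\ge1/10$ for all $x\in G(a)$ and $y\in G(b)$.*

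(a) *For $k\ge2$ and $n\ge1$: data with $\|a-b\|_p\le C(m-k)^{1/p-1}$ for all $p$.*

(b) *For $k\ge3$ and $n\ge2$: data that differ in one point only, by at most $C(m-k)^{-1/2}$.*

*Proof.* Add the same very distant point to $a$ and $b$, and increase $k$ by one. In a stable clustering the new point is a singleton, since any companion would be closer to another centroid. So it suffices to prove (a) for $k=2$, $n=1$, and (b) for $k=3$, $n=2$.

**Rows.** Let $N$ be large and $F(t)=-\sqrt{t(N-t)}$. Given integers $N/5\le i_0<i_1\le4N/5$, a *row* consists of $N$ numbers:

- a *left block* of $i_0$ copies of $F(i_0)/i_0$;
- the *middle points* $p_i=F(i)-F(i-1)$, for $i_0<i\le i_1$;
- a *right block* of $N-i_1$ copies of $-F(i_1)/(N-i_1)$.

For $i_0\le i\le i_1$, the *cut* after the $i$-th number has barycenters $F(i)/i$ and $-F(i)/(N-i)$. Their midpoint is $M_i=F'(i)$. This is a discrete form of a known property of Student's $t_2$ distribution [14]. Since $0<F''\le4/N$ on $[N/5,4N/5]$,
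$$|p_i-M_i|\le4/N\quad(i>i_0),\qquad|p_{i+1}-M_i|\le4/N\quad(i<i_1).\tag{6}$$
Row 1 has $(i_0,i_1)=(\lfloor0.25N\rfloor,\lfloor0.3N\rfloor)$, and row 2 has $(i_0,i_1)=(\lfloor0.7N\rfloor,\lfloor0.75N\rfloor)$. In either row, shifting the left block by $40/N$ shifts the midpoint of every cut in the same direction, by between $16/N$ and $20/N$.

**Proof of (a).** Take row 1 with $N=m$. Shift its left block by $-40/N$ to get $a$, and by $+40/N$ to get $b$. Spread the blocks very slightly to make the points distinct. A cut inside a block is not stable. By (6), only the cut $i_0$ can be stable for $a$, and only $i_1$ for $b$. The left centroids are $-\sqrt3+o(1)$ and $-\sqrt{7/3}+o(1)$, which are more than $1/5$ apart. This proves (a).

**Construction for (b).** Put $H=\sqrt N/100$, $h=1000/H$ and $\tau=\lfloor N/100\rfloor$. We call the second coordinate the *height*.

Shift the left blocks of both rows by $-40/N$. Place row 1 at height $0$ and row 2 at height $2H$. Take $2(\tau-1)$ points out of the right block of row 1 and move them vertically to the heights $\pm H/\sqrt i$, for $2\le i\le\tau$. These points form two *tails* and no longer count as part of the row. Finally, add the point $a^*=(100,H+h)$ for $a$, and $a^*=(100,H-h)$ for $b$. This gives $m=2N+1$. For even $m$, build row 2 with $N+1$ points, which affects none of the estimates.

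The four blocks are approximately as follows.

| Block | $L_1$ | $R_1$ | $L_2$ | $R_2$ |
|---|---|---|---|---|
| Number of points | $0.25N$ | $0.68N$ | $0.70N$ | $0.25N$ |
| First coordinate | $-1.732$ | $0.655$ | $-0.655$ | $1.732$ |

Each row has about $0.05N$ middle points. The tails have about $0.02N$ points, and their absolute heights add up to $O(N)$.

We next remove ties. Perturb generically, by less than $N^{-3}$, the heights of the tail points and the first coordinates of the blocks, the middle points and $a^*$. The tails keep the first coordinate of $R_1$. Use the same perturbation for $a$ and $b$.

Suppose a data point $c$ is equidistant from the barycenters $u,w$ of two disjoint sets. By genericity, $\langle u-w,\,u+w-2c\rangle$ vanishes identically in the perturbed variables. Its horizontal part forces the first coordinates of $u$ and $w$ to be the same linear form, so neither set contains a middle point or $a^*$. Its vertical part then excludes tail points. Thus both sets consist of block points, and $u=w$.

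Now spread the blocks very slightly. A clustering stable for the spread data has no strict violation for the unspread data. After uniting clusters with equal centroids, it becomes a stable clustering of the unspread data. This clustering has three clusters, or two clusters of which one consists of blocks only. We analyze such a clustering. Its blocks are undivided, and its clusters have disjoint convex hulls.

CLAIM 1. *No cluster meets both rows. In particular, there are three clusters.*

Suppose that a cluster with centroid at height $z$ meets both rows. All first coordinates are bounded. So stability implies that the height $z'$ of any centroid satisfies
$$z'\le z+O(1),\qquad|z'|\ge|z|-O(1).\tag{7}$$
The cluster of $L_2$ has height at least $0.6H$, and every cluster with a block has height at least $-O(1)$. By (7), all clusters with a block have the same height up to $O(1)$.

The cluster of $R_1$ has height at most $1.2H$. A cluster containing $L_2$ but not $R_1$ has height at least $1.3H$. Hence $L_2$ and $R_1$ are together. The segments $L_1R_2$ and $R_1L_2$ cross, so $L_1$ and $R_2$ cannot share a different cluster. A cluster whose only block is $L_1$ has height at most $0.4H$, and one whose only block is $R_2$ has height at least $1.5H$.

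Thus one cluster contains all four blocks, and hence both rows. So $z\ge H-O(1)$, and there are two further clusters. One of them consists of tail points only, and its height is at most $0.71H$ in absolute value. This contradicts (7).

By Claim 1, a cluster with an upper block has height at least $1.8H$. A cluster with a lower block has height at most $0.01$ in absolute value. So no tail point belongs to a cluster with an upper block.

CLAIM 2. *Every cluster contains a block.*

Suppose that a cluster $A$ contains none. Then each row lies in a single cluster, and $A$ consists of tail points and possibly $a^*$. Let $X$ be the cluster of row 1, and let $z_A,z_X$ be the heights of the two centroids. The first coordinate of the centroid of $X$ is at most $o(1)$.

The tail points of $A$ are cut off by a half-plane that misses $R_1$. So they have the indices $2,\dots,i$ in one tail, where $i=1$ means $A=\{a^*\}$.

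First suppose that $A$ contains $a^*$ and points of the lower tail. If $i=2$, then $z_A>H/8$, and the tail point prefers $X$. If $i\ge3$, then $\sum_{j=2}^ij^{-1/2}-1\ge\sqrt i/10$. Hence $z_A\le-0.01+o(1)$, while $z_X>0$. Since $H\to\infty$, the point $a^*$ prefers $X$.

In the remaining cases, measure heights in the direction of the tail concerned, taking the upper tail if $i=1$. Induction gives
$$\sum_{j=1}^ij^{-1/2}\le\frac{2i}{\sqrt{i+1}}-0.4,$$
the inductive step being $(2i-1)^2(i+1)\le4i^3$. Put $y=H/\sqrt{i+1}$. Then $y\le z_A\le2y-0.39H/i$, and the centroid of $A$ lies within $100/i$ of the line of the tails.

If $i<\tau$, the next tail point is within $y-0.3H/i$ of this centroid. Its distance from its own centroid is larger, because $z_X\le2H/N$ and $i\le N/100$. If $i=\tau$, the block $R_1$ is within $0.2+o(1)$ of the centroid of $A$ and at least $0.6$ from its own. Every case contradicts stability.

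So one row is divided by a cut between two clusters, and the other row lies in the third cluster.

CLAIM 3. *Both tails belong to the cluster of $R_1$.*

Only the case where row 1 is divided needs proof. Let $U\supset L_1$ and $W\supset R_1$ be its clusters. The first coordinate of the centroid of $U$ is at most $-1$, and that of $W$ lies in $[0.5,0.7]$. A tail point of height $y$ can therefore belong to $U$ only if $|y|\,|z_U-z_W|>1$.

Take such a point with the largest index $i$. The heights of the tail points in $U$ add up to at most $2H\sqrt i$ in absolute value. Those in $W$ have the opposite sum, up to $o(1)$. Allowing for $a^*$, we get $|z_U-z_W|\le30H\sqrt i/N$. Hence $|y|\,|z_U-z_W|\le31H^2/N<1$, a contradiction.

**Conclusion of (b).** By Claim 3, every centroid is within $6H/N$ of the height of its row, and its first coordinate lies in $[-2,2]$. Compare the squared distances from $a^*$ to centroids of different rows. The vertical terms differ by more than $3999$, and the horizontal terms by at most $801$. So $a^*$ joins row 2 for $a$, and row 1 for $b$. If that row is divided, $a^*$ joins its right cluster, since its first coordinate is about $100$.

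Let $i$ be the cut of the divided row. The bisector of its two centroids crosses the row within $1/N$ of the midpoint of their first coordinates.

- Without $a^*$, the crossing lies to the left of $M_i-14/N$. By (6), $i=i_0$.
- With $a^*$, the right centroid moves right by at least $98/N$. The crossing then lies to the right of $M_i+27/N$, and $i=i_1$.

If the same row is divided for $a$ and for $b$, the cuts are therefore $i_0$ and $i_1$ in some order. Its outer centroid changes by $\sqrt3-\sqrt{7/3}+o(1)>1/5$. If different rows are divided, some centroid moves by at least $H$. Finally, $a^*$ moves by $2h=O(m^{-1/2})$. $\square$

**Theorem 4** (Exact order of the tracking constant). *Fix $k$. For all sufficiently large $m$ and all $p\in[1,\infty]$,*
$$\Lambda_p(m,n,k)\asymp\begin{cases}m^{1-1/p}&\text{if }k=2,\ n\ge1,\\[2pt] m^{\max\{1/2,\;1-1/p\}}&\text{if }k\ge3,\ n\ge2,\end{cases}$$
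*with implied constants depending only on $k$.*

*Proof.* The upper bounds follow from Corollary 1 and the inequalities $\|a\|_1\le m^{1-1/p}\|a\|_p$ and $\|a\|_2\le m^{\max\{0,\,1/2-1/p\}}\|a\|_p$. The lower bounds follow from the segments in Theorem 3. $\square$

**Remark 2.** These segments can be traversed back and forth any number of times. So the lower bounds persist if the path is known in advance and an additive term is allowed. The order for $n=1$, $k\ge3$ and $p<2$ is not determined here.

## 5 Performance of the $k$-means Algorithm

The *warm-started $k$-means algorithm* keeps its clustering while it is stable. Otherwise it moves every violating point to a nearest other centroid, recomputes the barycenters, and repeats until the clustering is stable. Only the stable outputs count in $\operatorname{Var}$.

**Theorem 5** (Exponential variation under warm starts). *There are absolute constants $c,C>0$ with the following property. For every $k\ge4$, there are $m,n\le Ck$, a closed path of positive length and a stable initial clustering such that the warm-started $k$-means algorithm returns to this clustering and*
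$$\operatorname{Var}\ge c\,2^k\operatorname{len}_1.$$

The construction is a recursive counter, as in [13, 16]. Its new feature is that each level runs $q$ times as often as the previous one but is smaller only by a factor of order $\sqrt q$.

*Proof.* Fix an odd integer $q\ge4\cdot10^8$ and put $\rho=10^{-4}q^{-1/2}$, so that $q\rho\ge2$. Let $L=k-1$. All implied constants below are absolute.

**a) The schedule.** A *switch* is a pair $u=(\ell,j)$ with *level* $1\le\ell\le L$ and $1\le j\le2q$. It carries a sign $\sigma_u=\pm1$. Put
$$A_\ell=\sum_{t=1}^q(-1)^{t-1}\sigma_{\ell,2t-1},\qquad B_\ell=\sum_{t=1}^q(-1)^{t-1}\sigma_{\ell,2t}.$$
Let $A_0\in[-1,1]$ be a parameter. Initially all signs and $A_0$ equal $-1$.

A *sweep* of level $\ell$ flips its switches in the order $j=1,\dots,2q$. If $\ell<L$, it performs a sweep of level $\ell+1$ after each odd $j$. The *schedule* consists of a sweep of level 1 with $A_0=1$, followed by one with $A_0=-1$. It ends in the initial state.

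Since $q$ is odd, $A_\ell$ and $B_\ell$ always equal $\pm1$. The former changes at each odd flip of level $\ell$, and the latter at each even flip. So a sweep of level $\ell$ turns its signs from $-A_{\ell-1}$ to $A_{\ell-1}$. During such a sweep, $B_{\ell-1}=-A_{\ell-1}$ if $\ell\ge2$.

**b) The interactions.** For $\ell<L$, let $v_\ell$ be the vector indexed by the switches with entries $(-1)^{t-1}\rho^\ell/100$ at $(\ell,2t-1)$, entries $-200\rho^{\ell+2}$ on level $\ell+1$, and zeros elsewhere. Put $\Gamma=\sum_\ell v_\ell v_\ell^\top+\Gamma'$, where $\Gamma'$ is symmetric and has the following nonzero entries off the diagonal:
$$\Gamma'_{(\ell,j),(\ell,j+1)}=\rho^{2\ell}/10,\qquad\Gamma'_{(\ell,2t),(\ell+1,2q)}=-2(-1)^{t-1}\rho^{2\ell+3}.$$
The diagonal of $\Gamma'$ is chosen so that $\Gamma_{uu}=\theta_u\rho^{2\ell}$, with thresholds $\theta_u\in[0.8,1.2]$ specified below.

After dividing each row and column of level $\ell$ by $\rho^\ell$, the matrix $\Gamma'$ has diagonal entries above $0.7$ and off-diagonal absolute row sums below $0.3$. So $\Gamma$ is positive definite. It is the Gram matrix of linearly independent vectors $w_u\in\mathbb R^{2qL}$.

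Put $K_{uv}=\Gamma_{uv}$ within a level and $K_{uv}=-\Gamma_{uv}/2$ between levels. For $u=(\ell,j)$, define $\varphi_u=\rho^{-2\ell}\sum_{v\ne u}K_{uv}\sigma_v$, adding $A_0$ if $\ell=1$. In every state of the schedule, direct substitution gives
$$\varphi_u=A_{\ell-1}+\frac{\sigma_{\ell,j-1}+\sigma_{\ell,j+1}}{10}+R_u,\qquad|R_u|<0.01.\tag{8}$$
Signs of nonexistent switches are read as zero. The remainder $R_u$ is the sum of the following terms:

- $4\cdot10^4\rho^2\sum_{i\ne j}\sigma_{\ell,i}$, if $\ell\ge2$;
- $\rho B_{\ell-1}$, if $\ell\ge2$ and $j=2q$;
- $10^{-4}\big((-1)^{t-1}A_\ell-\sigma_u\big)+(-1)^{t-1}\rho^2\sum_i\sigma_{\ell+1,i}$, if $\ell<L$ and $j=2t-1$;
- $(-1)^{t-1}\rho^3\sigma_{\ell+1,2q}$, if $\ell<L$ and $j=2t$.

Put $\pi_u=-\sigma_u\varphi_u$.

CLAIM 1. *The thresholds can be chosen so that, in every state of the schedule, the switch due next has $\pi_u\ge\theta_u+\rho^3$, and all others have $\pi_u\le\theta_u-\rho^3$.*

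Let $e_1=0.9$, $e_{2q}=1.1$, and $e_j=1$ otherwise. If $\sigma_u=A_{\ell-1}$, then $\pi_u<0$ by (8). Otherwise level $\ell$ is being swept. Then $\pi_u$ is within $0.01$ of $e_j$ if $u$ is its first unflipped switch, and within $0.01$ of $e_j-0.2$ if not.

If $j$ is odd or $\ell=L$, the first unflipped switch is due next. Take $\theta_u=e_j-0.05$.

Now let $j=2t$ and $\ell<L$, with $u$ the first unflipped switch of its level. The first two terms of $R_u$ are fixed multiples of $A_{\ell-1}=-\sigma_u$. Also $A_\ell=(-1)^{t-1}A_{\ell-1}$. Therefore
$$\pi_u=\theta_u+\rho^3A_\ell\,\sigma_{\ell+1,2q}$$
for a constant $\theta_u$ within $0.01$ of $e_j$, which we take as the threshold. The last term is positive exactly when the sweep of level $\ell+1$ has ended, that is, when $u$ is due. This proves the claim.

**c) The data.** Work in $\mathbb R\times\mathbb R^{2qL}$, and let $N$ be a large absolute constant. Put $\xi_\ell=-N^{-1/4}\rho^\ell$ and $D_\ell=\xi_{\ell+1}-\xi_\ell$. For $\ell=1,\dots,k$, cluster $\ell$ contains $N$ distinct *anchor points*, extremely close together, with barycenter $(\xi_\ell,0)$.

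A switch $u$ of level $\ell$ is represented by the point
$$a^u=\Big(\frac{\xi_\ell+\xi_{\ell+1}}2+\frac{b_u}{ND_\ell},\ w_u\Big),\qquad b_u=O(\rho^{2\ell}).$$
It belongs to cluster $\ell$ if $\sigma_u=-1$, and to cluster $\ell+1$ otherwise.

Let $y_\ell$ be the sum of the vectors $w_u$ in cluster $\ell$. That cluster has at most $4q$ switches, so
$$x^\ell=\big(\xi_\ell+O(\rho^\ell N^{-5/4}),\ y_\ell/N+O(\rho^\ell N^{-2})\big).$$
Hence the anchor points never violate stability. A switch of level $\ell$ never prefers a centroid $\ell'\notin\{\ell,\ell+1\}$. Indeed, in units of $\rho^{2\min\{\ell,\ell'\}}$, its squared distance would grow by at least a constant times $N^{-1/2}$ in the first coordinate and shrink by $O(N^{-1})$ in the others. For the two remaining centroids,
$$|a^u-x^\ell|^2-|a^u-x^{\ell+1}|^2=\frac2N\big(b_u+\langle w_u,y_{\ell+1}-y_\ell\rangle\big)+O(\rho^{2\ell}N^{-3/2}).$$
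The scalar product equals $\sum_vK_{uv}\sigma_v$ plus a constant of size $O(\rho^{2\ell})$. Choose $b_u$ to cancel that constant, and add $\rho^2A_0$ to it on level 1.

Define the *excess* of $u$ as its squared distance to its own centroid minus that to the other one, multiplied by $N/(2\rho^{2\ell})$. The point violates stability exactly when its excess is nonnegative, and
$$\text{excess of }u=\pi_u-\theta_u+O(N^{-1/2}).$$
Take $N$ so large that the error is below $\rho^3/2$. By Claim 1, the algorithm follows the schedule, moving one point at a time.

If $A_0$ moves monotonically from $-\omega$ to $\omega\in\{-1,1\}$, the flips of level 1 are merely delayed. Indeed, its unflipped switches have a smaller $\pi_u$ than at $A_0=\omega$. The first flip needs $\omega A_0>1/2$, and from then on its flipped switches have $\pi_u<0$.

**d) The clock.** It remains to make the intermediate states stable, so that they count in $\operatorname{Var}$. Let $u=(L,2)$ and $u'=(L,3)$. Add $\rho^{2L}\lambda$ to $b_u$ and $\rho^{2L}\lambda'$ to $b_{u'}$, where $\lambda,\lambda'\in[-0.07,0]$. A switch of level $L$ that is not due has $\pi-\theta\le-0.14$. So the only possible effect is to block the flips of $u$ or $u'$ from $-1$ to $1$.

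Let $M$ be the least excess of $u$ over the states in which this flip is due, and define $M'$ likewise. These numbers do not depend on $A_0$, since $L\ge3$. The differences $M-\lambda$ and $M'-\lambda'$ lie in $[0.03,0.065]$ and are Lipschitz in $(\lambda,\lambda')$ with constant $O(1/N)$. By the contraction principle, $(M,M')$ can be steered along any path in a small square $[-\eta,\eta]^2$ by a proportionally short motion of the data. A *round* is the closed path
$$(-\eta,-\eta)\to(\eta,-\eta)\to(-\eta,-\eta)\to(-\eta,\eta)\to(-\eta,-\eta).$$

Start at $(M,M')=(-\eta,-\eta)$. Raise $A_0$ to $1$ and perform rounds until the sweep of level 1 ends. Then lower $A_0$ to $-1$ and do the same. Each round advances the schedule, so the number of rounds is bounded independently of $\eta$. For small $\eta$, this closed data path has length $O(1)$.

The excesses on level $L$ depend only on the signs of levels $L-1$ and $L$. These signs repeat after every two sweeps of level $L-1$. At least one of $M,M'$ stays negative on each leg of a round. So raising $A_0$, or performing one round, advances the schedule by only $O(1)$ such sweeps. Each half of the schedule has $q^{L-2}$ of them, and hence there are at least $c'q^L$ rounds, with $c'>0$ absolute.

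In every round except the last of each half, the algorithm stops with $u'$ due at $(\eta,-\eta)$ and with $u$ due at $(-\eta,\eta)$. In these two stable clusterings, cluster $k$ differs by exactly the point $a^u$. Its centroid therefore differs by at least a constant times $\rho^L$. Thus $\operatorname{Var}\ge c''(q\rho)^L\ge c''2^{k-1}$ for an absolute $c''>0$, which proves the theorem. $\square$

On the same path, repeated any number of times, the algorithm of Theorem 1 has variation $O(k^{9/2})$ times the length, plus a fixed term.
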